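\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\def\Ilim{I_{\operatorname{lim}}}
\def\cX{\mathcal X}\def\cY{\mathcal Y}\def\cZ{\mathcal Z}
\def\cA{\mathcal A}\def\cP{\mathcal P}\def\cQ{\mathcal Q}
\def\F{\mathcal F}\def\E{\mathbb E}\def\PP{\mathbb P}\def\I{\mathbb I}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The capacity of unsupervised model-free\\ representation learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A sequence of high-dimensional observations is generated from a hidden sequence of labels, and the function that decodes the labels lies in a known class $\F$. No label is ever shown. We determine exactly what can be learned from $n$ observations when $\log|\F|=nR$, in the worst case over classes of this size. For every stationary ergodic label process, the rate $R$ beyond which nothing can be learned equals the time-series information, that is, entropy minus entropy rate. Below this capacity, one universal learner finds a representation that misses at most $R$ nats of this information. Conversely, every degradation of the labels that misses less than $R$ nats can be forced on any learner. This gives the exact learning curve for every monotone, uniformly continuous loss. For the control problem, we find the capacity of every closed family of finite episodic latent environments, Markov or not, with or without rewards. In particular, we obtain the exact coefficient of $\log|\F|$ in the sample complexity of reinforcement learning with rich observations.
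\end{abstract}

\section{Introduction}
When a learner receives no feedback, the order in which its observations arrive may be its only clue to what they mean. Ryabko~\cite{Ryabko} proposed to use this clue as follows. Given a stationary sequence $X_1,X_2,\dots$ in a large space $\cX$, look for a map $f$ into a finite set $\cY$ such that the labels $Y_i=f(X_i)$ retain as much of the temporal dependence as possible. In the \emph{ideal} situation they retain all of it: the observations are independent given the labels. He showed that an ideal $f$ maximizes a criterion called time-series information.

This tells us what to look for. It does not tell us how much supervision the order of the data provides. How large a class $\F$ of candidate functions can be searched with $n$ unlabelled observations? What is the best representation obtainable when $f$ itself cannot be identified? How should a learner act if it can influence the data? We answer these questions by a coding theorem.

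Let $Y$ be any stationary ergodic label process, with marginal entropy $h(Y_0)$ and entropy rate $h_\infty(Y)$, and put
\[
\Ilim(Y):=h(Y_0)-h_\infty(Y).
\]
Call $R=\frac1n\log|\F|$ the \emph{rate} of the problem. A constant rate means that the description length of the candidates is proportional to the amount of data. We show that the largest time-series information that can be guaranteed for a learned representation tends to
\begin{equation}\label{eq:main}
\max\{\Ilim(Y)-R,\,0\}.
\end{equation}
Thus $\Ilim$ is a capacity in Shannon's sense. The learner that attains~\eqref{eq:main} does not know the law of $Y$, needs no mixing, and never estimates the distribution of the observations.

More is true. A representation is a noisy copy of the labels, so it is described by a channel $W$. The channels to which every learner can be confined at rate $R$ are, up to the boundary case, precisely those that destroy less than $R$ nats of time-series information. The optimal performance under other losses, such as classification error, follows. For two-state Markov labels the error curve is explicit. We also show that selecting one function from $\F$, by whatever criterion, does not attain~\eqref{eq:main}.

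In the \emph{control} problem, the learner must explore using the imperfect representation it has so far, and it may not know what this representation is missing. We show that the capacity is then the value of a three-move game whose payoff is a conditional time-series information (Theorem~\ref{th:active}). With rewards, this value gives the leading constant in the number of steps needed to find an $\epsilon$-optimal policy.

\subsection{Examples}
\subsubsection{Example 1: a camera watching a door}
The door is open or shut, and changes state between frames with probability $0.1$. Then $\Ilim(Y)\approx0.531$ bits. Suppose that one of $2^b$ image classifiers reads the state correctly, and $b$ is large. Whatever these classifiers are, $1.89\,b$ unlabelled frames suffice to learn something about the door. For some classes, $1.88\,b$ frames give nothing. To keep nine tenths of the time-series information, ten times the threshold number of frames is necessary and sufficient.

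\subsubsection{Example 2: an unmarked switch}
Now the learner has several switches. One of them holds the door still, and the others reset it at random. If the right switch is known, the capacity is about one bit per frame. If it is not, the capacity is divided by the number of switches. The learner cannot first find the right switch and then use it, because below the threshold it cannot see what the switches do. Both values follow from Corollary~\ref{cor:blind}.

\subsection{Prior work}
The model comes from~\cite{Ryabko}. That paper works with a weighted sum of finite-order informations, and mentions $\Ilim$ as an alternative; the two agree on Markov processes. Its estimation bounds assume geometric $\beta$-mixing, and are informative when the VC dimension is below $\sqrt n$. It contains no lower bounds. Earlier uses of dependence as supervision include word clustering~\cite{Brown} and co-training~\cite{BM}. For the particular class of all labellings of a finite set, thresholds have been studied in block Markov chains~\cite{SPY} and stochastic block models~\cite{BMNN}.

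The threshold $n=\log|\F|/\Ilim$ has the form of Shannon's unicity distance~\cite{Shannon}, key length divided by redundancy, which he derived for a random cipher. Goldwasser et al.~\cite{GGKP} prove related bounds, up to constant factors, for unsupervised translation with random languages. Here the class is arbitrary. Its members may be strongly correlated, so the key need not become unique, and the task is to learn in spite of this.

For control with rich observations, polynomial sample bounds are known for tabular latent dynamics~\cite{Du,Misra,MFR}. The closest work is that of Amortila et al.~\cite{AFJKM}, who ask how the complexity depends on a general class of latent dynamics. They give hardness results and a sufficient condition for tractability. Our formula~\eqref{eq:cap} has the shape of the constrained decision-estimation coefficient~\cite{FGH}. The upper and lower bounds in terms of that coefficient are separated by the complexity of estimating a full model. To our knowledge, matching constants were not known for either the stationary problem or general latent dynamics.

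The proofs use several known ideas: exponential weights~\cite{CBL}, the maximum-likelihood code~\cite{Shtarkov}, the entropy-increment argument of regularity lemmas~\cite{Tao}, comparison of channels by garbling~\cite{Blackwell}, and soft covering~\cite{HV} in its doubly exponential form~\cite{Cuff}. The main new step is Lemma~\ref{l:learn}. It scores candidates conditionally on a representation that grows during learning, and pays $\log|\F|$ only once for all its refinements.

\subsection{Organization}
Section~\ref{s:pr} fixes notation. Section~\ref{s:main} states the coding theorem, and Section~\ref{s:mark} evaluates it for Markov chains. Section~\ref{s:alg} describes the learner. Section~\ref{s:act} treats the control problem. The longer proofs are in the Appendix.

\section{Preliminaries}\label{s:pr}
Logarithms are natural, $h$ is Shannon entropy, and $Z_{1..j}$ stands for $Z_1,\dots,Z_j$. The label set $\cY$ has $K\ge2$ elements, and $\cX$ is a standard Borel space. Distances between distributions are in total variation. For a finite-valued stationary process $Z$, put
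\[
I^{(j)}(Z):=h(Z_0)-\tfrac1jh(Z_{1..j}),\qquad
\Ilim(Z)=\lim_jI^{(j)}(Z)=I(Z_0;Z_{<0}).
\]

A \emph{channel} is a stochastic matrix between finite sets. We write $WY$ for the process obtained by passing each $Y_i$ through $W$ independently. Let $\|W-W'\|$ be the largest distance between corresponding rows. A \emph{garbling} of $W$ is a composition $\Psi W$ with another channel. We say that $W'$ is \emph{$\xi$-dominated} by $W$ if $\|W'-\Psi W\|\le\xi$ for some $\Psi$. The \emph{deficit} of $W$ for a stationary label process $Y$ is
\[
J(W):=\Ilim(Y)-\Ilim(WY).
\]
For $0\le\xi\le1/2$ let $\omega(\xi):=-\xi\log\xi-(1-\xi)\log(1-\xi)+\xi\log K$.

\begin{lemma}\label{l:prop}
\begin{itemize}
\item[(a)] Let $U$ be stationary and finite-valued, and let $Z=WU$. Then $I^{(j)}(Z)\le I^{(j)}(U)$, $\Ilim(Z)\le\Ilim(U)$, and
$0\le\Ilim(Z)-I^{(j)}(Z)\le\Ilim(U)-I^{(j)}(U)$.
\item[(b)] If $B,B'$ take values in $\cY$, and the laws of $(B,C)$ and $(B',C')$ are within $\xi$, then $|h(B|C)-h(B'|C')|\le\omega(\xi)$.
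\item[(c)] With $Z=WY$,
\begin{equation}\label{eq:J}
J(W)=h(Y_0|Z_0)-\lim_n\tfrac1nh(Y_{1..n}|Z_{1..n}).
\end{equation}
Moreover, $J(\Psi W)\ge J(W)$, and $\|W-W'\|\le\xi$ implies $|J(W)-J(W')|\le2\omega(\xi)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The quantity $jI^{(j)}(Z)$ is the relative entropy of $Z_{1..j}$ with respect to the product of its marginals. Also $j(\Ilim(Z)-I^{(j)}(Z))=I(Z_{1..j};Z_{\le0})$. Apply data processing to both.

(b) Couple the pairs so that the indicator $D$ of their disagreement has mean at most $\xi$. Then
\[
h(B|C)\le h(D)+\xi\log K+\PP(D=0)\,h(B'|C',D=0)\le\omega(\xi)+h(B'|C').
\]

(c) By (a), the processes $Y$ and $(Y,Z)$ have the same $\Ilim$, which gives~\eqref{eq:J}. Monotonicity also follows from (a). Couple the outputs $Z,Z'$ of $W,W'$ letter by letter, with $\PP(Z_i\ne Z_i')\le\xi$. Since the coupled channel is memoryless,
\[
h(Y_{1..n}|Z_{1..n})-h(Y_{1..n}|Z'_{1..n})\le I(Y_{1..n};Z'_{1..n}|Z_{1..n})\le nI(Y_0;Z'_0|Z_0)\le n\omega(\xi).
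\]
The last step is (b) with $C=(Z_0,Z_0)$ and $C'=(Z_0,Z_0')$. Use this for $n=1$ and $n\to\infty$, and exchange $W$ and $W'$.
\end{proof}

\section{Capacity for stationary distributions}\label{s:main}
\begin{definition}[problems and learners]
Let $U$ be a finite-valued process of hidden states. A \emph{problem} over $U$ consists of a space $\cX$, a finite class $\F$ of measurable maps $\cX\to\cY$, and distributions $q_u$ on $\cX$. Given $U$, the observations $X_i$ are independent with laws $q_{U_i}$. The problem is \emph{ideal} if $U=Y$ takes values in $\cY$ and some $f\in\F$ satisfies $q_y(f=y)=1$ for all $y$.

A \emph{learner} receives $\F$ and $X_{1..n}$, may randomize, and outputs a map $G$ from $\cX$ to a set of at most $2^n$ elements. The channel of $G$ is $W_G(z|u):=q_u(G=z)$.
\end{definition}

Ideal problems describe the conditionally independent series of~\cite{Ryabko}. Some bound on the range of $G$ is needed, since otherwise the learner could return the tuple of all members of $\F$. Quantities such as $\Ilim(G(X))$ are computed with $G$ fixed, on an independent copy of the process. \emph{With high probability} (w.h.p.) means with probability tending to 1 as $n\to\infty$, uniformly over the problems in question. The hidden process is fixed, while $\cX$, $\F$ and $q$ may change with $n$.

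\begin{theorem}[direct part]\label{th:dir}
There is a learner such that, for every finite-valued stationary ergodic $U$ and every $\delta>0$, w.h.p.\ on all problems over $U$,
\begin{equation}\label{eq:dir}
\Ilim(G(X))\ge\max_{f\in\F}\Ilim(f(X))-\frac{\log|\F|}n-\delta,
\end{equation}
and $G$ takes $n^{o(1)}$ values. In particular, $J(W_G)\le R+\delta$ w.h.p.\ on ideal problems of rate at most $R$.
\end{theorem}

Inequality~\eqref{eq:dir} does not require the ideal situation. For example, it covers all hidden Markov processes with a stationary ergodic finite state chain. The number of states need not be known, and the $q_u$ may overlap.

\begin{theorem}[converse]\label{th:conv}
Let $Y$ be stationary ergodic, let $W$ be a channel with $J(W)<R$, and let $\xi>0$. For every learner there is a sequence of ideal problems over $Y$, of rate at most $R$, on which $W_G$ is $\xi$-dominated by $W$ w.h.p. This holds even if the learner knows $W$ and the law of $Y$.
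\end{theorem}

Both proofs are in the Appendix. The hard problems are problems of feature selection. An observation consists of the output $Z_i$ of $W$ and about $e^{nR}$ features. One feature equals $Y_i$, and the others are independent guesses of $Y_i$ based on $Z_i$.

\begin{definition}[loss, capacity]
A \emph{loss} is a real function $\lambda$ on channels from $\cY$ that does not decrease under garbling and is uniformly continuous, with a modulus independent of the output alphabet. Its \emph{capacity} at level $\epsilon$ is
\[
C(\epsilon):=\inf\{J(W):\lambda(W)\ge\epsilon\},\qquad\inf\emptyset:=\infty.
\]
\end{definition}

The Bayes risk of any bounded decision problem about the label is a loss. So is $J$, by Lemma~\ref{l:prop}.

\begin{corollary}\label{cor:cap}
Consider ideal problems of rate at most $R>0$ over a stationary ergodic $Y$.
\begin{itemize}
\item[(i)] If $R<C(\epsilon)$, the learner of Theorem~\ref{th:dir} has $\lambda(W_G)<\epsilon$ w.h.p.
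\item[(ii)] If $R>C(\epsilon)$ and $\epsilon'<\epsilon$, every learner has $\lambda(W_G)>\epsilon'$ w.h.p.\ on some sequence of problems.
\item[(iii)] The supremum of the values of $\Ilim(G(X))$ that can be guaranteed w.h.p.\ is~\eqref{eq:main}. If $R>\Ilim(Y)$, then $W_G$ can be forced arbitrarily close to a channel with identical rows.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), take $\delta<C(\epsilon)-R$ in Theorem~\ref{th:dir}. For (ii), apply Theorem~\ref{th:conv} with a small $\xi$ to a channel with $\lambda(W)\ge\epsilon$ and $J(W)<R$. For (iii), note that the deficit of the erasure channel moves continuously from 0 to $\Ilim(Y)$ as the erasure probability moves from 0 to 1. Apply Theorem~\ref{th:conv} to these channels, and Theorem~\ref{th:dir} for the other direction.
\end{proof}

Hence, wherever the monotone function $C$ is continuous, positive and finite, the worst-case number of observations needed for loss $\epsilon$ is
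\begin{equation}\label{eq:sample}
n=(1+o(1))\,\frac{\log|\F|}{C(\epsilon)}\qquad\text{as }|\F|\to\infty.
\end{equation}
A single learner attains this for all losses and all ergodic label processes.

\section{Capacity for Markov chains}\label{s:mark}
A natural loss is the largest overlap of two labels,
\[
\lambda(W)=\max_{a\ne b}\sum_z\min\{W(z|a),W(z|b)\}.
\]
It is twice the error of the best test, with equal priors, between the two labels that are hardest to tell apart. Let $W_{a,b,\theta}$ replace the letters $a$ and $b$ by a new symbol $*$ with probability $\theta$, and leave the input unchanged otherwise.

\begin{proposition}\label{p:mark}
For this loss, any stationary ergodic $Y$, and $0<\theta\le1$, we have $C(\theta)=\min_{a\ne b}J(W_{a,b,\theta})$. If $Y$ is a two-state Markov chain, then
\begin{equation}\label{eq:curve}
C(\theta)=I(Y_0;Y_1)-(1-\theta)^2\sum_{j\ge1}\theta^{j-1}I(Y_0;Y_j).
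\end{equation}
\end{proposition}
\begin{proof}
The channel $W_{a,b,\theta}$ has loss $\theta$. Suppose rows $a,b$ of $W$ overlap by at least $\theta$. Then both rows are at least $\theta\nu$ for some distribution $\nu$. Send $*$ to $\nu$, send $a$ and $b$ to the normalized remainders of their rows, and send other letters to their rows. This exhibits $W$ as a garbling of $W_{a,b,\theta}$, and proves the first claim.

For two states, $W_{a,b,\theta}$ is the erasure channel. The present letter survives with probability $1-\theta$. The most recent surviving letter before it is at distance $j$ with probability $(1-\theta)\theta^{j-1}$. The Markov property now gives~\eqref{eq:curve}.
\end{proof}

For small $\theta$, formula~\eqref{eq:curve} gives $C(\theta)=\theta\,I(Y_0;Y_{-1},Y_1)+O(\theta^2)$. So the onset of learning is governed by what one neighbour says about a label, and high accuracy by what both neighbours say.

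The rule in~\cite{Ryabko} outputs one member of $\F$. No rule of this kind is optimal.

\begin{proposition}\label{p:proper}
Let $Y$ be a stationary two-state Markov chain with positive transition probabilities, and let $0<R<\Ilim(Y)$. There is $c>0$ such that every learner with two-valued output has $\Ilim(G(X))\le\Ilim(Y)-R-c$ w.h.p.\ on some sequence of ideal problems of rate at most $R$.
\end{proposition}
\begin{proof}
Let $W_\theta$ be the erasure channel, with $\theta\in(0,1)$ the least solution of $J(W_\theta)=R$. Let $Z=W_\theta Y$, and let $Z'=\Psi Z$ be two-valued. Then
\[
\Ilim(Z')\le I(Z'_0;Z_{<0})=\Ilim(Z)-I(Z_0;Z_{<0}|Z'_0).
\]
Since $Y$ is not i.i.d., the three values of $Z_0$ give three different laws of $Z_{-1}$. Two of these values lead with positive probability to the same value of $Z'_0$. So the last information is positive, and $J(\Psi W_\theta)>R$. By compactness and continuity, there are $c>0$ and $\theta'<\theta$ with $J(\Psi W_{\theta'})\ge R+2c$ for all two-valued $\Psi$. Apply Theorem~\ref{th:conv} to $W_{\theta'}$, with $2\omega(\xi)\le c$.
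\end{proof}

\section{The learner}\label{s:alg}
The learner keeps a probability vector $w$ on $\F$, initially uniform. It also keeps a representation $G$, which is a tuple of members of $\F$, initially empty. It works in rounds of $N$ observations, with a threshold $\eta\in(0,1]$.

Number the observations of a round $X_1,\dots,X_N$, and put $Z_i=G(X_i)$. The \emph{record} of the round is $Z_{1..N}$; in the control problem it also contains the actions and signals. A \emph{context rule} assigns to each $b\in\cY^N$ contexts $c_1,\dots,c_N$. Here $c_i$ is a function of $b_{1..i-1}$ and of the record, and $Z_i$ can be read off from $c_i$. The \emph{score} of $g\in\F$ is
\[
\sigma(g):=N\,\hat I(b;c\,|\,Z)\in[0,N\log K],\qquad b_i=g(X_i),
\]
where $\hat I$ is computed from the empirical distribution of the triples $(b_i,c_i,Z_i)$. The score measures the time-series information that $g$ appears to add to $G$. After each round the learner does the following.
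\begin{enumerate}
\item Compute $\Gamma=\log\sum_gw(g)e^{\sigma(g)}$, and replace $w(g)$ by $w(g)e^{\sigma(g)-\Gamma}$.
\item If $\Gamma>\eta N$, draw $g$ from the new $w$ and append it to $G$.
\end{enumerate}
The weights are not reset when $G$ changes. The output is the final $G$.

The idea is that a large $\Gamma$ can only come from functions that add real information about the hidden state, so it occurs rarely. In all other rounds, a function that improves substantially on $G$ gains weight. It cannot gain more than a factor $|\F|$ in total.

\begin{lemma}\label{l:learn}
Let the hidden states take $L$ values. Suppose that each $X_i$ is drawn from $q_{U_i}$ independently of all that precedes it. Suppose also that, within a round, states, actions and signals depend on the observations of that round only through the $Z_i$. Put
\[
m=\lceil2^{11}K^2L^2\eta^{-4}\log L\rceil,\qquad M=K^m.
\]
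Assume that there are at most $D$ possible contexts whenever $G$ has at most $m$ components, and that
\begin{equation}\label{eq:cond}
KD\log(N+1)+8KLMN^{3/4}/\eta\le\eta N/4.
\end{equation}
Then, with probability at least $1-T(LMe^{-2\sqrt N}+e^{-\eta N/2})$, at most $m$ functions are appended in $T$ rounds, and the scores $\sigma_t$ of these rounds satisfy
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\sigma_t(f)\le\log|\F|+\eta NT+mN\log K\qquad\text{for all }f\in\F.
\end{equation}
\end{lemma}
The proof is in the Appendix. Neither $m$, nor condition~\eqref{eq:cond}, nor the failure probability depends on $\F$.

\section{The active case: latent environments}\label{s:act}
The interaction now consists of $n/H$ episodes of a fixed length $H$. At step $t$ of an episode, the environment draws a label $Y_t$, and the learner sees $X_t\sim q_{Y_t}$. The learner then takes an action $A_t$ from a finite set $\cA$ and sees a signal $S_t$ from a finite set. Signals may be rewards. In the unsupervised problem they are absent.

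An \emph{environment} $P$ is the table of conditional laws of each label and signal, given the earlier labels, actions and signals of the episode. No Markov property is assumed. The learner knows a nonempty closed family $\cP$ containing $P$. Problems are ideal as before: some $f\in\F$ satisfies $q_y(f=y)=1$ for all $y$.

Suppose the labels are seen through a channel $W$, with outputs $Z_t\in\cZ$. A \emph{policy on $\cZ$} chooses each action, possibly at random, from the outputs, actions and signals seen so far in the episode. Let $O=(Z_t,A_t,S_t)_{t\le H}$ be the record of an episode, and let $\tau$ be an independent uniform time in $\{1,\dots,H\}$. The counterpart of~\eqref{eq:J} under a policy $\pi$ is
\begin{equation}\label{eq:Jpi}
J^\pi(P,W):=h(Y_\tau|Z_\tau)-\tfrac1Hh(Y_{1..H}|O)=I(Y_\tau;\tau,Y_{1..\tau-1},O\,|\,Z_\tau).
\end{equation}
The \emph{appearance} $E(P,W)$ is the law of $O$ under uniformly random actions. It determines the law of $O$ under every policy. The conditional law of $Y_{1..H}$ given $O$ does not depend on the policy, because the action probabilities cancel in Bayes' formula.

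\begin{definition}[capacity, active case]
Let $\lambda(P,\cdot)$ be a loss for each $P\in\cP$, with $\lambda$ jointly continuous for each output alphabet. Define
\begin{equation}\label{eq:cap}
C(\epsilon):=\inf_{\cZ,E}\ \sup_\pi\ \inf\big\{J^\pi(P,W):P\in\cP,\ E(P,W)=E,\ \lambda(P,W)\ge\epsilon\big\}.
\end{equation}
Here $\cZ$ ranges over finite sets, $E$ over laws of records, $\pi$ over policies on $\cZ$, and $W$ over channels into $\cZ$.
\end{definition}

In words, nature chooses how the world looks through the current representation. The learner chooses how to act on what it sees. Nature then chooses an explanation of that appearance under which the representation is still poor. The formula involves neither $\cX$, nor $\F$, nor $q$.

\begin{theorem}\label{th:active}
Consider ideal problems of rate at most $R>0$ with $P\in\cP$.
\begin{itemize}
\item[(i)] If $R<C(\epsilon)$, there is a learner such that, w.h.p., $\lambda(P,W_G)<\epsilon$ and the number of values of $G$ is bounded independently of $n$.
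\item[(ii)] If $R>C(\epsilon)$, there is $c>0$ with the following property. For every $\epsilon'<\epsilon$, every learner and all large $n$, there is a problem on which $\lambda(P,W_G)>\epsilon'$ with probability at least $c$.
\end{itemize}
\end{theorem}

So~\eqref{eq:sample} holds for control as well. The same is true if the learner outputs a policy, with no restriction on its form.

\begin{corollary}[reinforcement learning]\label{cor:rl}
Let the signals be rewards in $[0,1]$. Let $\lambda(P,W)$ be the optimal expected reward of an episode when the labels are seen, minus the optimum when they are seen through $W$. Let $\delta>0$. If $R<C(\epsilon)$, an $(\epsilon+\delta)$-optimal policy on the raw observations can be learned w.h.p. If $R>C(\epsilon)$, an $(\epsilon-\delta)$-optimal one cannot.
\end{corollary}

Both statements are proved in the Appendix. We now return to the problem without rewards, and ask when anything at all can be learned. Take $\lambda(W)$ to be one minus the largest distance between two rows of $W$. Then $\lambda=1$ means that the representation says nothing about the labels.

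\begin{corollary}\label{cor:blind}
For this loss, in the absence of signals,
\begin{equation}\label{eq:blind}
\lim_{\epsilon\uparrow1}C(\epsilon)=C(1)=\max_\alpha\min_{P\in\cP}\Big[h(Y_\tau)-\tfrac1Hh(Y_{1..H}|A_{1..H})\Big],
\end{equation}
where $\alpha$ ranges over laws of action sequences drawn in advance. If $\cP$ is invariant under renaming the actions separately at each step, uniformly random actions attain the maximum.
\end{corollary}
\begin{proof}
Call the right-hand side $C_0$. A one-letter alphabet in~\eqref{eq:cap} gives $C(1)\le C_0$. If $\lambda(W)\ge\epsilon\ge1/2$, then $W$ is within $1-\epsilon$ of a channel with identical rows. Under any $\alpha$, Lemma~\ref{l:prop}(b) then gives $h(Y_\tau|Z_\tau)\ge h(Y_\tau)-\omega(1-\epsilon)$. Also $h(Y_{1..H}|O)\le h(Y_{1..H}|A_{1..H})$. Hence $C_0-\omega(1-\epsilon)\le C(\epsilon)\le C(1)$. The last claim follows by averaging over renamings, since the minimum in~\eqref{eq:blind} is concave in $\alpha$.
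\end{proof}

For an MDP that is stationary under uniformly random actions, the bracket in~\eqref{eq:blind} at these actions equals $(1-1/H)\,I(Y_2;Y_1,A_1)$. Up to the factor $1-1/H$, this is the criterion proposed for control in~\cite{Ryabko}. In Example~2, with a uniform initial state, the bracket is $(\log2)/H$ times the expected number of steps $t<H$ that use the right switch. The capacity is therefore $(1-1/H)\log2$ if this switch is known, and $|\cA|$ times smaller if it is not.

\section{Discussion and directions for future work}
Time-series information was introduced as a way to compare representations. The results above show that it is also the exact amount of supervision contained in the order of the data. It decides which representations can be learned even when their quality is measured by a different loss.

The scope of the results should be kept in mind. They are exact for each label process or family of environments, but worst-case over classes of a given size; a particular class may be easier. They are asymptotic, and the round length required by~\eqref{eq:cond} is exponential in a power of $1/\eta$. The learner enumerates $\F$. It would be useful to know which structured classes allow the capacity to be approached efficiently.

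Three extensions are left open. The first is control along one trajectory without resets, where we expect a limit of~\eqref{eq:cap} to be the answer. The second is a bound on the alphabets needed in~\eqref{eq:cap}. The third is Theorem~\ref{th:dir} for non-ideal processes that have no finite-valued hidden state.

\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{l:learn}]
Let $U^\circ$ be uniform on the $L$ states, and let $X^\circ\sim q_{U^\circ}$. Put
\[
\theta=\frac\eta{8K},\qquad\gamma=\frac{\eta^4}{2^{11}K^2L^2}.
\]
Call $g$ \emph{useless} for $G$ if $I(U^\circ;g(X^\circ)|G(X^\circ))\le\gamma$. Appending any other function raises $I(U^\circ;G(X^\circ))\in[0,\log L]$ by more than $\gamma$. So $G$ has at most $m$ components until a useless function is appended. Condition on the history before a round in which $G$ has at most $m$ components. We bound the probability that this round appends a useless function.

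Call the round \emph{regular} if, for all $u,z$,
\[
\#\{i:U_i=u,\ Z_i=z\}\le NW_G(z|u)+N^{3/4}.
\]
The variables $\I\{U_i=u\}(\I\{Z_i=z\}-W_G(z|u))$ are martingale differences with range of length one. By the Azuma--Hoeffding inequality, the round is irregular with probability at most $LMe^{-2\sqrt N}$.

Fix a useless $g$. For pairs with $W_G(z|u)>0$, put
\[
p(y|u,z)=q_u(g=y\,|\,G=z),\qquad r(y|z)=\PP(g(X^\circ)=y\,|\,G(X^\circ)=z),
\]
and let $\delta_{u,z}$ be the distance between these two distributions. The inequalities of Pinsker and Jensen give
\[
\sum_{u,z}W_G(z|u)\,\delta_{u,z}\le L\sqrt{\gamma/2}=\eta\theta/8.
\]
Let $\tilde r=(r+\theta)/(1+K\theta)$. Since $p\le r+\delta_{u,z}\le(r+\theta)(1+\delta_{u,z}/\theta)$, we have $p\le\tilde r\exp(K\theta+\delta_{u,z}/\theta)$. Thus, in a regular round, every $b\in\cY^N$ satisfies
\begin{equation}\label{eq:ratio}
\prod_i\frac{p(b_i|U_i,Z_i)}{\tilde r(b_i|Z_i)}\le\exp\big(\eta N/4+LMN^{3/4}/\theta\big).
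\end{equation}

Fix the record. For a sequence $b$, let $\hat Q_b$ be the empirical law of the label given the context, and let $\hat r_b$ be its empirical law given $Z$. Since $\hat r_b$ maximizes likelihood, the score of $b$ satisfies
\begin{equation}\label{eq:ml}
e^{\sigma}=\prod_i\frac{\hat Q_b(b_i|c_i)}{\hat r_b(b_i|Z_i)}\le\prod_i\frac{\hat Q_b(b_i|c_i)}{\tilde r(b_i|Z_i)}.
\end{equation}
For a fixed conditional law $Q$, the product $\prod_iQ(b_i|c_i)$ is a probability distribution on $\cY^N$, because $c_i$ depends on $b$ only through $b_{1..i-1}$. Group the sequences by their table of counts of pairs $(c_i,b_i)$. There are at most $(N+1)^{KD}$ tables, so
\begin{equation}\label{eq:sht}
\sum_b\prod_i\hat Q_b(b_i|c_i)\le(N+1)^{KD}.
\end{equation}

By assumption, the states and the record of the round can be generated first, and the $X_i$ afterwards. Given the states and the record, the $g(X_i)$ are then independent with laws $p(\cdot|U_i,Z_i)$. Combining~\eqref{eq:ratio}--\eqref{eq:sht} with~\eqref{eq:cond} gives
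\[
\E\big[e^{\sigma(g)}\,\I\{\text{regular}\}\big]\le e^{\eta N/2}.
\]
With $w$ denoting the weights at the start of the round, the probability that the round is regular and appends a useless function is therefore
\[
\E\Big[\I\{\text{regular},\ \Gamma>\eta N\}\sum_{g\text{ useless}}w(g)e^{\sigma(g)-\Gamma}\Big]\le e^{-\eta N/2}.
\]
A union bound over the rounds proves the first claim.

The final weight of $f$ is at most one, so $\sum_t\sigma_t(f)\le\log|\F|+\sum_t\Gamma_t$. We have $\Gamma_t\le N\log K$ in the at most $m$ rounds that append a function, and $\Gamma_t\le\eta N$ in the others. This gives~\eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dir}]
Run the learner with $N=\lfloor\sqrt n\rfloor$, $T=\lfloor n/N\rfloor$, $k=\lceil(\log n)^{1/6}\rceil$ and $\eta=1/k$. Use the contexts
\[
c_i=(b_{i-k..i-1},\,Z_{i-k..i+k}),
\]
with blanks for indices outside the round. The output always has at most $K^T$ values, which is below $2^n$ for large $n$. For fixed $L$ we have $m=O(k^4)$ and $\log D=O(k^5)$. So $M$ and $D$ are $n^{o(1)}$, and~\eqref{eq:cond} holds for large $n$.

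We may assume $\log|\F|\le n\log K$, since otherwise~\eqref{eq:dir} is trivial. Let $f$ attain the maximum in~\eqref{eq:dir}. By Lemma~\ref{l:learn}, w.h.p.\ $G$ has at most $m$ components and
\begin{equation}\label{eq:avg}
\frac1T\sum_t\frac{\sigma_t(f)}N\le\frac{\log|\F|}n+o(1).
\end{equation}

Fix $j$ with $\Ilim(U)-I^{(j)}(U)\le\delta/2$. Let $G_t$ be the representation in round $t$. Holding it fixed, consider the stationary processes $B=f(X)$ and $Z=G_t(X)$, and put
\[
\Phi_t=I(B_0;B_{-j..-1},Z_{-j..j}\,|\,Z_0).
\]
By the chain rule and stationarity, $h(B_{1..j}|Z_{1..j})\ge j\,h(B_0|B_{-j..-1},Z_{-j..j})$. Using Lemma~\ref{l:prop}(a), and the fact that $G_t$ is a function of the final $G$, we get
\begin{equation}\label{eq:phi}
\Phi_t\ge I^{(j)}((B,Z))-I^{(j)}(Z)\ge I^{(j)}(B)-\Ilim(Z)\ge\Ilim(f(X))-\delta/2-\Ilim(G(X)).
\end{equation}

Shortening the contexts can only lower a score. So for $k\ge j$ we have $\sigma_t(f)/N\ge\hat\Phi_t$, where $\hat\Phi_t$ is the empirical value of $\Phi_t$ in round $t$. It remains to compare the two in rounds where $G_t$ has at most $m$ components.

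Condition on the whole process $U$ and on the earlier rounds. The pairs $(B_i,Z_i)$ of round $t$ are then independent. There are at most $(KM)^{2j+1}$ windows of $2j+1$ pairs, and the frequency of each has variance $O(j/N)$. The vector of mean frequencies is the image, under a channel, of the empirical law of the windows of $U$. The same channel maps the stationary law of these windows to that of the windows of $(B,Z)$. Hence the expected distance between the empirical and the stationary law of the windows of $(B,Z)$, restricted to the event that $G_t$ has at most $m$ components, is at most
\[
(KM)^{2j+1}O(\sqrt{j/N})+O(j/N)+\rho_N.
\]
Here the middle term accounts for blanks, and $\rho_N$ is the corresponding expected distance for $U$. By stationarity $\rho_N$ does not depend on $t$, and by the ergodic theorem it tends to 0. So the whole bound tends to 0, uniformly in $t$ and in the problem.

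Both $\Phi_t$ and $\hat\Phi_t$ are differences of two conditional entropies of a $\cY$-valued variable. Lemma~\ref{l:prop}(b) and Markov's inequality give $\frac1T\sum_t|\hat\Phi_t-\Phi_t|\le\delta/4$ w.h.p. Together with~\eqref{eq:avg} and~\eqref{eq:phi}, this proves~\eqref{eq:dir}.
\end{proof}

\subsection*{The hard problems}
One construction serves for both converses. Fix $s$ pairs $(P_j,W_j)$ with a common output alphabet $\cZ$ and a common appearance. In the stationary case, $s=1$ and $P_1$ is the law of $Y$. Fix also strictly positive channels $r_j$ from $\cZ$ to $\cY$.

Let $\mathbf O$ be the record of all $n$ steps. Let $P_j(y|o)$ be the conditional probability of the label sequence $y$ given $\mathbf O=o$ under $(P_j,W_j)$; it does not depend on how actions are chosen from the record. Put
\[
\iota_j(y,o)=\log\frac{P_j(y|o)}{\prod_{i=1}^nr_j(y_i|z_i)}.
\]

Let $d=\lfloor e^{nR}/s\rfloor$ and $\cX=\cZ\times\cY^{s\times d}$. Write an observation as $(Z,V)$, and let $\F$ consist of the $sd$ coordinates $V^{j,l}$. In \emph{problem $(j,l)$} the labels follow $P_j$. Given a label $y$, draw $Z\sim W_j(\cdot|y)$, set $V^{j,l}=y$, and draw every other coordinate $V^{j',l'}$ independently from $r_{j'}(\cdot|Z)$. This problem is ideal and has rate at most $R$.

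Denote by $\PP_{j,l}$ the law of the interaction of a given learner with this problem. Under the \emph{null law} $\PP_0$, the $Z_i$ and the signals follow the common appearance, and all coordinates $V^{j,l}$ are drawn independently from $r_j(\cdot|Z)$.

\begin{lemma}\label{l:list}
Let $0\le R'<R$ and $\mu_j(o)=P_j(\{y:\iota_j(y,o)\le nR'\}\,|\,o)$. Suppose that a learner outputs a list $\Lambda$ of $e^{o(n)}$ coordinates. Then, for each $j$,
\[
\frac1d\sum_{l=1}^d\PP_{j,l}\big((j,l)\notin\Lambda\big)\ge\E_0\,\mu_j(\mathbf O)-o(1).
\]
\end{lemma}
\begin{proof}
On everything the learner sees and does, $\PP_{j,l}$ has density $\exp\iota_j(V^{j,l}_{1..n},\mathbf O)$ with respect to $\PP_0$. Indeed, the factors coming from the learner and from the other coordinates cancel. Let $\phi_l$ equal this density where it is at most $e^{nR'}$, and 0 elsewhere. The left-hand side is at least
\[
\E_0\Big[\frac1d\sum_l\phi_l\Big]-\frac{e^{o(n)}e^{nR'}}d,
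\]
and the last term tends to 0.

The actions may depend on the coordinates, so we treat all records at once. Realize $\PP_0$ by drawing in advance independent variables $V^{j,l}_{i,z}\sim r_j(\cdot|z)$, and showing those with $z=Z_i$ at time $i$. For a fixed possible record $o$, let $\phi_l(o)$ be computed from the entries that $o$ selects. These variables are i.i.d.\ in $l$, lie in $[0,e^{nR'}]$, and have mean $\mu_j(o)\le1$. Chernoff's bound for the lower tail gives
\[
\PP_0\Big(\frac1d\sum_l\phi_l(o)<\mu_j(o)-\frac1n\Big)\le\exp\Big(-\frac{d\,e^{-nR'}}{2n^2}\Big).
\]
There are $e^{O(n)}$ records, so w.h.p.\ none of these events occurs. Taking $o=\mathbf O$ finishes the proof.
\end{proof}

\begin{lemma}\label{l:infl}
Let $(V^l)$ be finitely many independent variables, each of whose values has probability at least $\rho$. Let $C$ take at most $M$ values. Call $l$ \emph{influential} if conditioning on some value of $V^l$ moves the law of $C$ by more than $\xi$. Then at most $(\log M)/(2\rho\xi^2)$ indices are influential.
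\end{lemma}
\begin{proof}
By independence, $\sum_lI(V^l;C)\le h(C)\le\log M$. By Pinsker's inequality, each influential index contributes at least $2\rho\xi^2$.
\end{proof}

Given an output $G$, apply Lemma~\ref{l:infl} for each $z\in\cZ$ to $C=G(z,V)$, with $V$ drawn as under the null law given $z$. Let $\Lambda$ list all the influential coordinates. Since $G$ has at most $2^n$ values, $|\Lambda|=O(n)$. Let $\Psi(\cdot|z)$ be the law of $G(z,V)$. In problem $(j,l)$, the law of $G(X)$ given the label $y$ and $Z=z$ is that of $G(z,V)$ given $V^{j,l}=y$. So $(j,l)\notin\Lambda$ implies $\|W_G-\Psi W_j\|\le\xi$. Lemma~\ref{l:list} now gives, for each $j$,
\begin{equation}\label{eq:hide}
\max_l\PP_{j,l}\big(W_G\text{ is $\xi$-dominated by }W_j\big)\ge\E_0\,\mu_j(\mathbf O)-o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
Take $s=1$, $W_1=W$, $Z=WY$ and $J(W)<R'<R$. By~\eqref{eq:J}, a strictly positive $r_1$ close enough to the law of $Y_0$ given $Z_0$ satisfies
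\[
\E[-\log r_1(Y_0|Z_0)]-\lim_n\tfrac1nh(Y_{1..n}|Z_{1..n})<R'.
\]
The process $(Y,Z)$ is ergodic, being a factor of the product of $Y$ with an i.i.d.\ process. The Shannon--McMillan--Breiman theorem~\cite{CT} states that, for a finite-valued stationary ergodic process, $-\frac1n$ times the log-probability of the first $n$ letters converges a.s.\ to the entropy rate. Apply it to $(Y,Z)$ and to $Z$, and apply the ergodic theorem to $\log r_1(Y_i|Z_i)$. It follows that $\frac1n\iota_1(Y_{1..n},Z_{1..n})$ converges a.s.\ to the left-hand side above. There are no actions, so $\E_0\,\mu_1(\mathbf O)=\PP(\iota_1\le nR')\to1$. Now use~\eqref{eq:hide}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:active}]
Call a pair $(P,W)$ \emph{bad} if $P\in\cP$ and $\lambda(P,W)\ge\epsilon$.

(i) Choose $\eta\in(0,1]$ with $R+4\eta<C(\epsilon)$, and take $m$ from Lemma~\ref{l:learn} with $L=K$. We claim that there is $\zeta>0$ with the following property. For each alphabet $\cY^l$ with $0\le l\le m$, and each law $\hat E$ of records, some policy $\pi(\hat E)$ has $J^{\pi(\hat E)}>R+3\eta$ on all bad pairs whose appearance is within $\zeta$ of $\hat E$.

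Suppose not. Then, for one of these alphabets, the property fails with $\zeta=1/\nu$ at laws $\hat E_\nu$, for infinitely many $\nu$. Passing to a subsequence, let $\hat E_\nu\to E$. By~\eqref{eq:cap}, some $\pi$ has $J^\pi>R+4\eta$ on all bad pairs with appearance $E$. For each $\nu$ there is a bad pair with appearance within $1/\nu$ of $\hat E_\nu$ and with $J^\pi\le R+3\eta$. The bad pairs form a compact set, on which $J^\pi$ and the appearance are continuous. A limit point is a bad pair with appearance $E$ and $J^\pi\le R+3\eta$. This contradiction proves the claim.

Run the learner of Section~\ref{s:alg} as follows. Before each round, play $\lceil n^{1/4}\rceil$ episodes with uniformly random actions. Let $\hat E$ be the empirical law of their records under the current $G$. The round itself consists of $\lfloor\sqrt n\rfloor$ episodes of the policy $\pi(\hat E)$, applied to $Z_i=G(X_i)$. If $G$ ever has more than $m$ components, stop. Thus $N=H\lfloor\sqrt n\rfloor$, and the number $T$ of rounds that fit satisfies $NT=n-o(n)$.

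The context of a step consists of its position in the episode, the earlier letters of $b$ in that episode, and the record of that episode. The number of contexts is bounded, so~\eqref{eq:cond} holds for large $n$. For the ideal $f$, the value $\sigma_t(f)/N$ is the expression~\eqref{eq:Jpi} evaluated at the empirical law of $(Y_{1..H},O)$ in round $t$.

Given the past, the episodes of each batch are i.i.d., and their labels and records range over a set of bounded size. Apply Hoeffding's inequality and a union bound over the $O(\sqrt n)$ rounds. W.h.p., in every round, $\hat E$ is within $\zeta$ of $E(P,W_{G_t})$, and
\[
\sigma_t(f)/N\ge J^{\pi(\hat E)}(P,W_{G_t})-\eta.
\]
Assume these events and the conclusion of Lemma~\ref{l:learn}. If the final pair $(P,W_G)$ were bad, every $(P,W_{G_t})$ would be bad, since $W_{G_t}$ is a garbling of $W_G$. Then $\sum_t\sigma_t(f)\ge NT(R+2\eta)$. For large $n$ this contradicts~\eqref{eq:budget}, whose right-hand side is at most $n(R+\eta)+o(n)$.

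(ii) Fix $C(\epsilon)<R_0<R_1<R'<R$. There are $\cZ$ and $E$ such that, for every policy $\pi$, some bad pair with appearance $E$ has $J^\pi<R_0$. For such a pair and a strictly positive $r$, define on the support of $E$ the bounded function
\[
\kappa(o)=\frac1H\sum_{y\in\cY^H}P(y|o)\log\frac{P(y|o)}{\prod_tr(y_t|z_t)}.
\]
Its mean under $\pi$ is $\E[-\log r(Y_\tau|Z_\tau)]-\frac1Hh(Y_{1..H}|O)$. This is below $R_0$ when $r$ is close enough to the law of $Y_\tau$ given $Z_\tau$.

Let $\cQ$ be the set of laws of the record of one episode under all policies. It depends only on $E$, and is compact. A strategy with private randomness gives the same law as the policy that draws each action from its conditional law given the record so far. So $\cQ$ contains the laws of all such strategies, and is convex.

The relatively open sets $\{Q\in\cQ:\E_Q\kappa<R_0\}$ cover $\cQ$. Choose a finite subcover, given by $(P_j,W_j,r_j)$ with functions $\kappa_j$, $j=1,\dots,s$. Build the hard problems from these triples.

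Under $\PP_0$ the coordinates $V$ serve the learner only as private randomness. Hence the law of the record $O_e$ of episode $e$, given the earlier episodes, lies in $\cQ$. So does the average $\bar Q$ of these conditional laws, and therefore $\E_{\bar Q}\kappa_j<R_0$ for some $j$. By the Azuma--Hoeffding inequality, $\frac Hn\sum_e\kappa_j(O_e)-\E_{\bar Q}\kappa_j\to0$ in probability for every $j$. Thus there is a non-random $j=j(n)$ with
\[
\PP_0\Big(H\sum_e\kappa_j(O_e)\le nR_1\Big)\ge\frac1s-o(1).
\]
Under $P_j(\cdot|\mathbf O)$, the variable $\iota_j$ is a sum of $n/H$ independent, uniformly bounded terms, with total mean $H\sum_e\kappa_j(O_e)$. On the event above, Chebyshev's inequality gives $\mu_j(\mathbf O)\ge1-O(1/n)$. Therefore
\begin{equation}\label{eq:mu}
\E_0\,\mu_j(\mathbf O)\ge1/s-o(1).
\end{equation}
Choose $\xi$ so small that, for each $j$, every channel $W'$ that is $\xi$-dominated by $W_j$ has $\lambda(P_j,W')>\epsilon'$. Then~\eqref{eq:hide} proves the statement with $c=1/(2s)$.
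\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rl}]
The function $\lambda$ is jointly continuous and $H^2$-Lipschitz in $W$. It is monotone, because a policy can garble its own input.

Let $R<C(\epsilon)$. Reserve $\lceil\sqrt n\rceil$ episodes, and apply Theorem~\ref{th:active}(i) to the others, with a slightly larger rate. Play the reserved episodes with random actions to estimate $E(P,W_G)$. Since the alphabet of $G$ is bounded, this estimates the values of all policies on it within $\delta/2$, w.h.p. Output the empirically best one.

Let $R>C(\epsilon)$, and use the problems from the proof of Theorem~\ref{th:active}(ii). Let $\hat\pi$ be the policy that the learner outputs. Fix a sequence $z_{1..H}$ and a sequence of signals. Feed $\hat\pi$ these signals and the observations $(z_t,V_t)$, with $V_t$ drawn as under the null law. Apply Lemma~\ref{l:infl} to the independent vectors $V^{j,l}_{1..H}$, with $C$ the resulting sequence of actions. Collecting the influential coordinates over all the fixed sequences gives a list $\Lambda$ of bounded size.

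Let $\pi_0$ be the policy on $\cZ$ that draws $V$ for itself in this way and runs $\hat\pi$. Suppose $(j,l)\notin\Lambda$. In problem $(j,l)$, the probability of a trajectory of labels, outputs, actions and signals is a product of two factors. The first comes from $(P_j,W_j)$, and is the same for $\hat\pi$ and $\pi_0$. The second is the probability that $C$ equals the given action sequence. For $\hat\pi$ it is conditioned on $V^{j,l}_{1..H}$ being the label sequence, and for $\pi_0$ it is not. These two probabilities differ by at most $\xi$.

The number of trajectories is bounded, so the values of $\hat\pi$ and $\pi_0$ differ by $O(\xi)$. As $(P_j,W_j)$ is bad, $\hat\pi$ falls short of the optimum by at least $\epsilon-O(\xi)$, which exceeds $\epsilon-\delta$ for small $\xi$. By Lemma~\ref{l:list} and~\eqref{eq:mu}, this happens with probability at least $1/s-o(1)$ in some problem $(j,l)$.
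\end{proof}

\end{document}
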